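# Distributed Weighted Vertex Cover Below Factor Two via Alternating Walks

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how well a minimum-weight vertex cover can be approximated with few rounds and short messages in an arbitrary $n$-node network with integer weights at most $W$. We give a randomized algorithm that, with high probability, finds a cover of weight at most $2-\Omega(1/\sqrt{\log n\log\log n})$ times the optimum. It uses $(\log nW)^{O(1)}$ rounds, messages of $O(\log n)$ bits, and near-linear local computation. The nodes must know $n$ and $W$. The gain over factor 2 is within a factor $O(\sqrt{\log\log n})$ of the best published gain for sequential polynomial time. Earlier algorithms with these round and message bounds gained only about the reciprocal of the arboricity.

A single fractional matching certifies factor 2. Our algorithm uses a stronger certificate, formed by walks that alternate between two fractional matchings.

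Categories and Subject Descriptors: F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: CONGEST model, edge packing, semidefinite programming, vertex cover

## 1. INTRODUCTION

Let $G=(V,E)$ be a network with $n$ nodes, where node $v$ has a weight $w_v\in\{1,\dots,W\}$. A vertex cover is a set of nodes that meets every edge. The nodes want to agree on a cover whose weight is close to the minimum, which we call $opt$.

Every constant ratio below 2 is NP-hard under the Unique Games Conjecture [Khot and Regev 2008], and a recent preprint removes this assumption [OpenAI 2026]. Efficient algorithms are therefore compared by the lower-order amount that they gain over 2.

In the sequential setting, Bar-Yehuda and Even [1985] and Monien and Speckenmeyer [1985] gain $\Omega(\log\log n/\log n)$. Halperin [2002] gains $\Omega(\log\log\Delta/\log\Delta)$, where $\Delta$ is the maximum degree. The best published gain in terms of $n$ is $\Omega(1/\sqrt{\log n})$. It is due to Karakostas [2009], who uses the semidefinite rounding of Arora et al. [2009].

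For networks, Grandoni et al. [2008] reach factor 2 with short messages and little local work. They take $O(\log n+\log\hat W)$ expected rounds, where $\hat W$ is the average weight. Later work removed the dependence on the weights [Koufogiannakis and Young 2011], removed the randomness for polynomial weights [Ben-Basat et al. 2019a], and gave faster algorithms for ratios slightly above 2 [Bar-Yehuda et al. 2017; Davies-Peck 2026].

Less is known below 2. For fixed $\gamma>0$, ratio $1+\gamma$ takes polylogarithmically many rounds if messages and local computation are unbounded [Ghaffari et al. 2017]. With short messages and unit weights, ratio $1+\gamma$ takes $O(n\log n/\gamma)$ rounds and exponential local time [Censor-Hillel 2026], and ratio $2-1/\sqrt{opt}$ takes $O(opt\log opt)$ rounds [Ben-Basat et al. 2019b]. The result closest to ours is by Faour et al. [2021]. For polynomial weights and arboricity $a$, they obtain ratio $2-1/a+\gamma$ in $\mathrm{poly}(\log n/\gamma)$ rounds with short messages. We know of no earlier short-message algorithm that gains $1/\mathrm{polylog}\,n$ on general graphs in $n^{o(1)}$ rounds, even for unit weights.

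We show that almost all of the sequential gain is available to a fast network algorithm.

**Theorem 1.1.** *Suppose that the nodes know $n$ and $W$. There is a randomized distributed algorithm that, with high probability, computes a vertex cover of weight at most*
$$\left(2-\Omega\left(\frac1{\sqrt{\log n\,\log\log n}}\right)\right)opt .$$
*It takes $(\log nW)^{O(1)}$ rounds with messages of $O(\log n)$ bits. Each node $v$ performs $(\deg(v)+1)(\log nW)^{O(1)}$ operations.*

**Corollary 1.2.** *If the nodes also know $\Delta\ge3$, then ratio $2-\Omega(\log\log\Delta/\log\Delta)$ is achievable with high probability within the same bounds.*

The gain in Theorem 1.1 falls short of that of Karakostas by a factor $\sqrt{\log\log n}$. Unlike the algorithm of Grandoni et al., ours needs global parameters. The constants and the exponent of the logarithm are large, and we have not optimized them.

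Give sign $+1$ to the nodes of a cover and $-1$ to the other nodes. Along a walk the signs alternate, except on edges that are covered twice. A semidefinite relaxation replaces the signs by vectors. In the framework of Arora and Kale [2016], it is enough either to round the current vectors or to find many walks on which they drift too quickly from this alternating pattern.

The standard way to find such walks is to chain matchings that advance in nearly the same random direction [Sherman 2009; Kolmogorov 2023]. Few nodes have extreme projections, so few chains survive. Polynomially many repetitions are then used, which is too much for our bandwidth.

We instead let the direction depend on the position, through a random skew-symmetric field on the sphere. Walks can follow this field without accumulating anywhere. They are described by two fractional matchings with almost equal loads, and these can be computed by repeated calls to the algorithm of Grandoni et al. Our main step shows that, with noticeable probability, this computation either succeeds or is accompanied by the discovery of a heavy independent set.

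Section 2 fixes the model and collects known tools. Section 3 introduces alternating walks and the random field. Section 4 proves the main step, and Section 5 builds the vertex cover algorithm from it.

## 2. PRELIMINARIES

We use the synchronous CONGEST model. Nodes have distinct $O(\log n)$-bit identifiers and private random bits. In each round they may send $O(\log n)$ bits to each neighbor. Only upper bounds on $n$ and $W$ are used, so we may assume that $n$ exceeds any fixed constant.

We write $\tilde O(1)$ for $(\log nW)^{O(1)}$. A subroutine is *fast* if it meets the resource bounds of Theorem 1.1 and fails with probability at most $(nW)^{-c}$, for a constant $c$ of our choice. We make $n\tilde O(1)$ calls to fast subroutines, so with high probability none fails.

For a real vector $y$ indexed by edges, put
$$y(v)=\sum_{e\ni v}y_e,\qquad |y|(v)=\sum_{e\ni v}|y_e|,\qquad \|y\|_1=\sum_e|y_e|,\qquad \mathrm{imb}(y)=\sum_v|y(v)| .$$
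A *packing* of $F\subseteq E$ is a vector $z\ge0$ supported on $F$ with $z(v)\le w_v$ for all $v$. It is *maximal* if the set $\mathrm{Sat}(z)=\{v:z(v)=w_v\}$ covers $F$. Every packing satisfies
$$w(\mathrm{Sat}(z))\le2\|z\|_1. \tag{1}$$

**Fact 2.1** [Grandoni et al. 2008]. *There is a fast subroutine that computes an integral maximal packing of any given edge set.*

The packing is the dual solution in their Lemma 5.2. The proof of their Lemma 5.5 shows that an integer potential, initially at most $(nW)^2$, shrinks by a constant factor per phase in expectation. This gives the required failure probability after $O(\log nW)$ phases. We analyze every call as if it ran to completion.

A *cluster* is a connected induced subgraph with a rooted spanning tree of depth $\tilde O(1)$. Sums and broadcasts within a cluster are fast.

**Fact 2.2** [Miller et al. 2013; Elkin and Neiman 2016]. *If $1/\eta=\tilde O(1)$, there is a fast subroutine that partitions the nodes into clusters so that each node has a neighbor in another cluster with probability at most $\eta$.*

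The following regret bounds hold even when the sequences are chosen adaptively.

**Fact 2.3.**

(a) [Zinkevich 2003] *Let $|a_i|\le K$, and let $c_1$ lie in a closed interval of length $\ell$. Let $c_{i+1}$ be the point of the interval closest to $c_i-\theta a_i$. Then every $c$ in the interval satisfies*
$$\frac1T\sum_{i=1}^Ta_i(c_i-c)\le\frac{\ell^2}{2\theta T}+\frac{\theta K^2}2 .$$

(b) [Arora and Kale 2016] *Let $M_i$ be symmetric matrices of order at most $n$ and spectral norm at most $K\le1/\theta$. Put $A_i=-\theta\sum_{j<i}M_j$ and $\rho_i=e^{A_i}/\mathrm{tr}\,e^{A_i}$. Then every unit vector $q$ satisfies*
$$\frac1T\sum_{i=1}^T\left(\mathrm{tr}(M_i\rho_i)-q^{\top}M_iq\right)\le\frac{\ln n}{\theta T}+\theta K^2 .$$

Let $L=2^h$ be the least power of two with $L\ge\ln n$. For a sufficiently large absolute constant $K_0$, define
$$\varepsilon=\frac1{\lceil K_0\sqrt{Lh}\,\rceil},\qquad \eta=\frac1{L^2},\qquad \tau=\left\lfloor\frac{\sqrt h}{16}\right\rfloor,\qquad t=4\tau,\qquad \Gamma=\left\lceil80\sqrt{\varepsilon L}\,\right\rceil .$$
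Let $\delta$ be the probability that a standard Gaussian has absolute value at least $t$. For large $n$,
$$\delta\ge L^{-1/16},\qquad \tau\le\Gamma\le L^{1/4},\qquad \varepsilon^2\ge80\eta . \tag{2}$$
In the estimates of Section 4, constants hidden in $O(\cdot)$ do not depend on $K_0$, and $o(\cdot)$ refers to $n\to\infty$ with $K_0$ fixed. Our approximation ratio will be $2-\varepsilon$.

## 3. ALTERNATING WALKS

Let $y$ be a real vector indexed by edges, with positive and negative parts $y^+,y^-\ge0$. Put $\mu_v=\max\{y^+(v),y^-(v)\}$. On the nodes with $\mu_v>0$, define transition matrices $P^+$ and $P^-$ by
$$P^\pm(u,v)=\frac{y^\pm_{uv}}{\mu_u}\quad(uv\in E),\qquad P^\pm(u,u)=1-\frac{y^\pm(u)}{\mu_u}.$$
Both are reversible with respect to $\mu$.

Let $\pi$ be the measure on sequences $u_0,\dots,u_L$ obtained by starting from $\mu$ and using $P^+$ at odd steps and $P^-$ at even steps. Every $u_j$ has marginal $\mu$, and the total mass of $\pi$ is at most $2\|y\|_1$. A step that stays at its node is a *pause*. Summing over all steps under the measure $\pi/L$ gives the following totals:

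- an edge $e$ has mass $y_e^+$ at odd steps and mass $y_e^-$ at even steps;
- the pauses have mass $\mathrm{imb}(y)/2$.

Now assign a Euclidean vector $x_v$ to each node, and put $a_j=(-1)^{j+1}x_{u_j}$. Let $\mathcal D$ consist of the dyadic subintervals of $[0,L]$ of lengths $1,2,\dots,L/2$. The *energy* of $x$ is
$$\mathcal E_y(x)=\frac1L\int\sum_{[i,j]\in\mathcal D}\|a_j-a_i\|^2\,d\pi .$$
It is a nonnegative combination of terms $\|x_u\pm x_v\|^2$. Since $|\mathcal D|<2L$,
$$\mathcal E_y(x)\le8\sum_v|y|(v)\,\|x_v\|^2. \tag{3}$$

**Lemma 3.1.** *Let $c$ be the indicator vector of a vertex cover, and let $s_v=2c_v-1$. Then*
$$\mathcal E_y(s)\le4h\sum_{uv}|y_{uv}|(c_u+c_v-1)+2h\,\mathrm{imb}(y).$$

*Proof.* For a sequence of signs, $(a_j-a_i)^2$ is at most the sum of the squared increments between $i$ and $j$. Each step belongs to $h$ intervals of $\mathcal D$. A step along $uv$ has squared increment $(s_u+s_v)^2=4(c_u+c_v-1)$, and a pause has squared increment 4. Integrate against $\pi/L$. ∎

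The energy is not linear in $y$. We next bound it from below using a random linear function of $y$.

Suppose that the $x_v$ are unit vectors in $\mathbb R^d$. Let $B\in\mathbb R^{d\times d\times d}$ have independent standard Gaussian entries. Write $a\wedge b=a\otimes b-b\otimes a$, so that $\|a\wedge b\|\le\sqrt2\|a\|\|b\|$. For unit vectors $a,b$, define
$$\Lambda(a,b)=\langle B,(b\wedge a)\otimes(a+b)\rangle .$$
This is a centered Gaussian with standard deviation at most $2\sqrt2\|a-b\|$. The *score* of an edge $uv$ is
$$\omega_{uv}=\Lambda(-x_u,x_v)=\langle B,(x_v\wedge x_u)\otimes(x_u-x_v)\rangle ,$$
which is symmetric in $u$ and $v$.

For unit vectors $a,b,c$, put $p=b-a$ and $q=c-b$. Expanding the definition gives
$$\Lambda(a,b)+\Lambda(b,c)-\Lambda(a,c)=\big\langle B,\ (q\wedge b)\otimes p-(p\wedge b)\otimes q-(p\wedge q)\otimes(a+c)\big\rangle. \tag{4}$$
The standard deviation of (4) is at most $4\sqrt2\|p\|\|q\|$.

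Call $B$ *regular* if, for all $a,b,c\in\{\pm x_v\}$, both $\Lambda(a,b)$ and (4) have absolute value at most $5\sqrt L$ times their standard deviations. By a union bound, $B$ is regular with probability at least $1-1/n$.

**Lemma 3.2.** *If $B$ is regular, then every $y$ satisfies*
$$\sum_ey_e\omega_e\le15\sqrt L\left(\mathcal E_y(x)+\frac{4\|y\|_1}L\right).$$

*Proof.* The value $\Lambda(a_{j-1},a_j)$ equals $\omega_e$ for an odd step along $e$. It equals $-\omega_e$ for an even step along $e$, and 0 for a pause. Hence
$$\sum_ey_e\omega_e=\frac1L\int\sum_{j=1}^L\Lambda(a_{j-1},a_j)\,d\pi .$$
Merge the steps in pairs, then merge the pairs, and continue until one interval remains. By (4), merging intervals with increments $p$ and $q$ changes the inner sum by at most $15\sqrt L(\|p\|^2+\|q\|^2)$. Each interval of $\mathcal D$ takes part in one merge. The remaining term satisfies $|\Lambda(a_0,a_L)|\le30\sqrt L$. Integration proves the claim. ∎

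This dyadic merging is the usual sewing argument for integrals along rough paths; see Feyel and de La Pradelle [2006].

## 4. INDEPENDENT SETS VIA MAXIMAL PACKINGS

Throughout this section, $H=(U,F)$ is a subgraph of a cluster and $m=w(U)$. Each $v\in U$ holds a unit vector $x_v\in\mathbb R^d$, where $d=\tilde O(1)$, and
$$\|x_u+x_v\|^2\le32\varepsilon\qquad\text{for all }uv\in F. \tag{5}$$
Thus each score has standard deviation at most $16\sqrt\varepsilon$. In particular, $|\omega_e|\le\Gamma$ when $B$ is regular.

**Theorem 4.1.** *Under these assumptions, a fast subroutine returns one of the following:*

(i) *an independent set $I$ of $H$ with $w(I)\ge5\varepsilon m$;*

(ii) *a vector $y$ supported on $F$, with $|y|(v)\le(h+1)w_v$ for all $v$, such that*
$$\mathcal E_y(x)\ge24h\big(\varepsilon\|y\|_1+\mathrm{imb}(y)\big)+\eta m. \tag{6}$$

We may assume $m>0$. The subroutine is built from Procedure $\mathcal B$ in Figure 1. Its inputs are integer scores $\hat\omega_e$, demands $b_v\in\{0,\pm\frac12\}$, an integer tolerance $\sigma\ge1$, and an integer $J$ with $0\le J\le h$.

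> Set $\psi^1_v=0$ for all $v\in U$. For $i=1,\dots,T$:
>
> 1. Put $r_{uv}=\hat\omega_{uv}-\psi^i_u-\psi^i_v$ for each $uv\in F$.
> 2. For $j=0,\dots,J$, compute a maximal packing $z^{ij}$ of $\{e\in F:|r_e|>2^j\sigma\}$.
> 3. Put $y^i_e=\mathrm{sign}(r_e)\sum_jz^{ij}_e$.
> 4. Let $\psi^{i+1}_v$ be the point of $[-2^J,2^J]$ closest to $\psi_v^i+\theta\,(y^i(v)/w_v-b_v)$.
>
> Return $y=\frac1T\sum_iy^i$.

Fig. 1. Procedure $\mathcal B(\hat\omega,b,\sigma,J)$, with $\theta=\eta/(h+2)^2$ and $T=4L^2/(\theta\eta)$.

**Lemma 4.2.** *Let $Z=\frac1T\sum_{i,j}2^j\|z^{ij}\|_1$. The output of $\mathcal B$ satisfies $|y|(v)\le(h+1)w_v$, $\|y\|_1\le Z$, and*
$$\sigma Z+2^J\sum_v|y(v)-w_vb_v|\le\sum_ey_e\hat\omega_e+\frac1T\sum_{i,v}w_v|b_v\psi^i_v|+\eta m .$$

*Proof.* The first two bounds follow from Step 3. Consider the affine functions
$$\ell_i(\psi)=\sum_{uv}y^i_{uv}(\hat\omega_{uv}-\psi_u-\psi_v)+\sum_vw_vb_v\psi_v .$$
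By Steps 2 and 3,
$$\ell_i(\psi^i)\ge\sigma\sum_j2^j\|z^{ij}\|_1-\sum_vw_v|b_v\psi^i_v| .$$
The minimum of $\frac1T\sum_i\ell_i$ over $[-2^J,2^J]^U$ is
$$\sum_ey_e\hat\omega_e-2^J\sum_v|y(v)-w_vb_v| .$$
Apply Fact 2.3(a) at each node with $K=h+2$, and sum with weights $w_v$. It follows that the average of $\ell_i(\psi^i)$ exceeds this minimum by at most $\eta m$. ∎

In a *trial*, the root of the cluster draws the tensor $B$ and an independent standard Gaussian vector $g\in\mathbb R^d$, and broadcasts both. The nodes then call $\mathcal B$ twice and form a list of *candidate* sets.

*First call.* Let $\beta(\xi)=\frac12\mathrm{sign}(\xi)$ if $|\xi|\ge t$, and let $\beta(\xi)=0$ otherwise. Use
$$\hat\omega=0,\qquad b_v=\beta(\langle g,x_v\rangle),\qquad \sigma=1,\qquad J=\lceil h/3\rceil .$$
For all $i,j$ and both signs, the set $\{v:\pm\psi^i_v>2^{j-1}\}\setminus\mathrm{Sat}(z^{ij})$ is a candidate.

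*Second call.* Let $\hat\omega_e$ be the integer in $[-\Gamma,\Gamma]$ closest to $\omega_e$. Use $b=0$, $\sigma=\tau$, and $J=h$. For all $i$ and both signs, the set $\{v:\pm\psi^i_v>\Gamma\}\setminus\mathrm{Sat}(z^{i0})$ is a candidate.

Every candidate is independent. Indeed, an edge inside it would have $|r_e|$ above the relevant threshold, so the removed saturated set would cover that edge.

Up to signs, the first call looks for a Lipschitz function that is correlated with a Gaussian projection. Such functions also appear in work on separators by Kolmogorov and Spalding-Jamieson [2026]. If the first call rarely finds a heavy candidate, it supplies a signed edge vector for every direction $g$, as follows.

**Lemma 4.3.** *Let $p$ be the largest weight of a candidate of the first call, and suppose that $\mathbb E\,p\le6\varepsilon m$. Then there are measurable functions $\varphi_e:\mathbb R^d\to\mathbb R$, for $e\in F$, such that:*

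(a) $\sum_{e\ni v}|\varphi_e|\le(h+1)w_v$ *everywhere;*

(b) $\sum_e\mathbb E|\varphi_e(g)|\le\delta m$;

(c) $\sum_v\mathbb E\big|\sum_{e\ni v}\varphi_e(g)-w_v\beta(\langle g,x_v\rangle)\big|\le\delta m/L^{1/3}$;

(d) $\sum_{uv}\mathbb E\big[\varphi_{uv}(g)\langle g,x_u+x_v\rangle\big]\ge(\frac12-o(1))\,t\delta m$.

*Proof.* For $|\psi|\le2^J$ we have
$$|\psi|\le\tfrac12+\sum_{j=0}^J2^{j-1}\mathbf 1[|\psi|>2^{j-1}] .$$
By (1), the nodes with $|\psi^i_v|>2^{j-1}$ weigh at most $2p+2\|z^{ij}\|_1$. Since $|b_v|\le\frac12$,
$$\frac1T\sum_{i,v}w_v|b_v\psi^i_v|\le\frac12\sum_vw_v|b_v|+2^Jp+\frac Z2 .$$
Lemma 4.2 now gives
$$\frac{\|y\|_1}2+2^J\sum_v|y(v)-w_vb_v|\le\frac12\sum_vw_v|b_v|+2^Jp+\eta m .$$
By (2), the right side has expectation at most $\delta m/4+O(L^{-1/6}m)\le\delta m/2$.

Put $\varphi_e(g)=\mathbb E[y_e\mid g]$. Part (a) follows from Lemma 4.2. Parts (b) and (c) follow from the last inequality by Jensen's inequality.

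For (d), let $\xi_v=\langle g,x_v\rangle$ and $\nu_v=\sum_{e\ni v}\varphi_e(g)-w_v\beta(\xi_v)$. The left side of (d) equals
$$\sum_vw_v\mathbb E[\beta(\xi_v)\xi_v]+\sum_v\mathbb E[\nu_v\xi_v].$$
The first sum is at least $t\delta m/2$. Since $|\nu_v|\le(h+2)w_v$, splitting at $|\xi_v|=h$ gives
$$\mathbb E|\nu_v\xi_v|\le h\,\mathbb E|\nu_v|+(h+2)w_ve^{-h^2/2}.$$
By (c), the second sum is therefore $o(\delta m)$. ∎

We shall evaluate the functions $\varphi_e$ at directions that vary slightly from edge to edge. The next lemma shows that, after smoothing, this hardly changes their sum at a node. The bound does not depend on the degree of the node.

Let
$$N\varphi(g)=\mathbb E\,\varphi\big(\tfrac12g+\tfrac{\sqrt3}2g'\big),$$
where the expectation is over a standard Gaussian $g'$. We use the following standard facts [O'Donnell 2014, Chapter 11]. The operator $N$ is a contraction in Gaussian $L^1$ and is self-adjoint in Gaussian $L^2$. If $\varphi^{(j)}$ denotes the degree-$j$ Hermite component of $\varphi$, then $N\varphi=\sum_j2^{-j}\varphi^{(j)}$. Finally, standard Gaussian vectors $g,g''$ with cross-covariance $\rho I$ satisfy
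$$\mathbb E[\varphi^{(j)}(g)\chi^{(j)}(g'')]=\rho^j\,\mathbb E[\varphi^{(j)}(g)\chi^{(j)}(g)] .$$

**Lemma 4.4.** *Let $Q$ be a matrix with $d$ rows and independent standard Gaussian entries. Let $p,p_1,\dots,p_k$ be unit vectors, with each $p_i$ at angle at most $\alpha$ from $p$. Let $\varphi_i:\mathbb R^d\to\mathbb R$ be measurable, with $\sum_i|\varphi_i|\le K$ everywhere. For every integer $r\ge1$ with $r\alpha\le1$,*
$$\mathbb E\Big|\sum_iN\varphi_i(Qp_i)-\sum_iN\varphi_i(Qp)\Big|\le r\alpha\sum_i\mathbb E|\varphi_i(g)|+3\cdot2^{-r}K .$$

*Proof.* Join $p$ to $p_i$ by a great circle $p_i(\zeta)=\cos(\alpha_i\zeta)p+\sin(\alpha_i\zeta)q_i$, where $0\le\alpha_i\le\alpha$ and $p_i(1)=p_i$. For real $\zeta$, define
$$D(\zeta)=\sum_iN\varphi_i(Qp_i(\zeta)),\qquad D_j(\zeta)=\sum_i\varphi_i^{(j)}(Qp_i(\zeta)).$$
Each $Qp_i(\zeta)$ is a standard Gaussian vector. Hence $\mathbb E|D(\zeta)|\le\sum_i\mathbb E|\varphi_i(g)|$ for all $\zeta$.

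The cross-covariance of $Qp_i(\zeta)$ and $Qp_{i'}(\zeta)$ is $\langle p_i(\zeta),p_{i'}(\zeta)\rangle I$. Therefore
$$\mathbb E\,D_j(\zeta)^2=\mathbb E\Big\|\sum_i\varphi_i^{(j)}(g)\,p_i(\zeta)^{\otimes j}\Big\|^2\le\mathbb E\Big\|\sum_i\varphi_i(g)\,p_i(\zeta)^{\otimes j}\Big\|^2\le K^2 .$$
The first inequality holds because taking a Hermite component is an orthogonal projection. It follows that $D^*(\zeta)=\sum_{j\le r}2^{-j}D_j(\zeta)$ satisfies $\mathbb E|D(\zeta)-D^*(\zeta)|\le2^{-r}K$.

Consider
$$f(\zeta)=\mathbb E\big[\mathrm{sign}(D(1)-D(0))\,D^*(\zeta)\big].$$
The components $\varphi_i^{(j)}$ occurring here are polynomials of degree at most $r$. So $f$ is a finite combination of sines and cosines with frequencies at most $r\alpha$. On the whole real line, $|f|\le\sum_i\mathbb E|\varphi_i(g)|+2^{-r}K$.

Bernstein's inequality for functions of exponential type [Boas 1954, Chapter 11] gives $\sup|f'|\le r\alpha\sup|f|$. The lemma now follows from
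$$\mathbb E|D(1)-D(0)|\le f(1)-f(0)+2\cdot2^{-r}K .\qquad ∎$$

**Lemma 4.5.** *With probability at least $1/L$, a trial has a candidate of weight at least $5\varepsilon m$, or its second call has $\|z^{i0}\|_1>\varepsilon m$ for every $i$.*

*Proof.* Suppose not. Then $\mathbb E\,p\le5\varepsilon m+m/L\le6\varepsilon m$, so Lemma 4.3 supplies functions $\varphi_e$. We construct potentials from the second call and a test vector from the $\varphi_e$. We then estimate the score of the test vector in two ways.

*Potentials.* Suppose that some iteration $i$ of the second call has $\|z^{i0}\|_1\le\varepsilon m$, and that both of its candidates weigh less than $5\varepsilon m$. Take the first such $i$ and put
$$R=\mathrm{Sat}(z^{i0})\cup\{v:|\psi^i_v|>\Gamma\}.$$
Then $w(R)\le12\varepsilon m$. Let $\psi$ equal $\psi^i$ outside $R$ and 0 on $R$. If there is no such iteration, which happens with probability at most $1/L$, put $R=U$ and $\psi=0$.

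Thus $\mathbb E\,w(R)\le13\varepsilon m$, and $|\psi_v|\le\Gamma$ always. By the maximality of $z^{i0}$, every edge $uv\in F$ satisfies
$$|\omega_{uv}-\psi_u-\psi_v|\le\tau+\tfrac12+3\Gamma\cdot\mathbf 1[uv\text{ meets }R]+(|\omega_{uv}|-\Gamma)^+ . \tag{7}$$
Note that $\psi$ depends only on the scores and on the private random bits of the second call.

*The test vector.* View $B$ as a $d\times d^2$ matrix, and put $g_v=B(x_v\otimes x_v)$. Each $g_v$ is a standard Gaussian vector. Fix an endpoint $\iota(e)$ of every edge $e$, and define
$$Y_e=N\varphi_e(g_{\iota(e)}).$$
This vector is used only in the analysis. By Lemma 4.3(a,b), we have $|Y_e|\le(h+1)w_{\iota(e)}$ and $\mathbb E\|Y\|_1\le\delta m$.

*Lower estimate.* Let $e=uv$ with $\iota(e)=u$, and put $\rho=\langle x_u,x_v\rangle$. For any $a\in\mathbb R^d$,
$$\mathbb E[\omega_e\langle g_u,a\rangle]=\big\langle(x_v\wedge x_u)\otimes(x_u-x_v),\ a\otimes x_u\otimes x_u\big\rangle=\langle\kappa_e,a\rangle,$$
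where $\kappa_e=(1-\rho)(x_v-\rho x_u)$. Hence $\mathbb E[\omega_e\mid g_u]=\langle g_u,\kappa_e\rangle$. Since $N$ is self-adjoint and halves linear functions,
$$\mathbb E[Y_e\omega_e]=\mathbb E[\varphi_e(g)\langle g,\kappa_e/2\rangle].$$

By (5) we have $0\le1+\rho\le16\varepsilon$, and so $\|\kappa_e/2-(x_u+x_v)\|\le32\varepsilon$. Replace $\kappa_e/2$ by $x_u+x_v$ on every edge. Splitting the Gaussian error at $5\sqrt L$ standard deviations bounds the total change by
$$32\varepsilon\big(5\sqrt L\,\delta m+(h+1)m\,n^{-11}\big)=o(\delta m).$$
Lemma 4.3(d) therefore gives
$$\mathbb E\sum_eY_e\omega_e\ge\big(\tfrac12-o(1)\big)t\delta m. \tag{8}$$

*Upper estimate.* For $uv\in F$, the angle between $x_u\otimes x_u$ and $x_v\otimes x_v$ is $O(\sqrt\varepsilon)$. At each node $v$, apply Lemma 4.4 to the functions $\varphi_e$ with $e\ni v$, taking $r=h$ and $K=(h+1)w_v$. Summing over $v$ gives
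$$\sum_v\mathbb E\Big|Y(v)-\sum_{e\ni v}N\varphi_e(g_v)\Big|=O(h\sqrt\varepsilon\,\delta m+hm/L)=O(h\sqrt\varepsilon\,\delta m). \tag{9}$$
The same lemma applies to the functions $|\varphi_e|$. We have $|Y_e|\le N|\varphi_e|(g_{\iota(e)})$, and $\sum_{e\ni v}N|\varphi_e|(g_v)\le(h+1)w_v$ holds pointwise. Consequently,
$$\mathbb E\sum_{v\in R}|Y|(v)\le13(h+1)\varepsilon m+O(h\sqrt\varepsilon\,\delta m)=O(h\sqrt\varepsilon\,\delta m). \tag{10}$$

Put $\beta_v(g)=\beta(\langle g,x_v\rangle)$. The value $N\beta_v(g_v)$ is a bounded odd function of
$$\langle g_v,x_v\rangle=\langle B,x_v\otimes x_v\otimes x_v\rangle .$$
This Gaussian is uncorrelated with every score, because $\langle a\wedge b,x_v\otimes x_v\rangle=0$ for all $a,b$. It is therefore independent of the whole family of scores, and hence of $\psi$. Thus $\mathbb E[\psi_vN\beta_v(g_v)]=0$.

By (9), Lemma 4.3(c), and the $L^1$ contraction property of $N$, it follows that
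$$\mathbb E\sum_v\psi_vY(v)\le\Gamma\sum_v\mathbb E|Y(v)-w_vN\beta_v(g_v)|\le\Gamma\big(O(h\sqrt\varepsilon)+L^{-1/3}\big)\delta m. \tag{11}$$

Now write
$$\sum_eY_e\omega_e=\sum_v\psi_vY(v)+\sum_{uv}Y_{uv}(\omega_{uv}-\psi_u-\psi_v)$$
and apply (7), (10), and (11). Since $\mathbb E(|\omega_e|-\Gamma)^+\le n^{-12}$, the last term of (7) contributes $o(\delta m)$. We obtain
$$\mathbb E\sum_eY_e\omega_e\le\big(\tau+1+O(\Gamma h\sqrt\varepsilon)\big)\delta m .$$
Here $\tau=t/4$ and $\Gamma h\sqrt\varepsilon=O(h\varepsilon\sqrt L)=O(t/K_0)$. For large $K_0$ and $n$, this contradicts (8). ∎

*Proof of Theorem 4.1.* With probability at least $1/(2L)$, the event of Lemma 4.5 occurs and $B$ is regular. If some candidate weighs at least $5\varepsilon m$, we have outcome (i).

Otherwise, the second call has $Z\ge\max\{\|y\|_1,\varepsilon m\}$. Regularity gives $|\hat\omega_e-\omega_e|\le\frac12$. For large $n$, Lemma 4.2 then yields
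$$\sum_ey_e\omega_e\ge\frac\tau3\|y\|_1+L\,\mathrm{imb}(y)+\varepsilon m .$$
By Lemma 3.2,
$$\mathcal E_y(x)\ge\Big(\frac\tau{45\sqrt L}-\frac4L\Big)\|y\|_1+\frac{\sqrt L}{15}\mathrm{imb}(y)+\frac{\varepsilon m}{15\sqrt L}.$$
Since $h\varepsilon\le\sqrt h/(K_0\sqrt L)$, this implies (6) for large $K_0$ and $n$, even with $2\eta m$ in place of $\eta m$.

After each trial, the cluster weighs the candidates and tests (6). To evaluate the energy, note that an interval of length $k$ contributes the quadratic form
$$\frac2L\Big(f^\top\mathrm{diag}(\mu)f-(-1)^kf^\top\mathrm{diag}(\mu)Pf\Big) \tag{12}$$
in each coordinate $f$ of $x$. Here $P$ is a product of $k$ factors $P^\pm$. Multiplication by $P$ or $P^\top$ takes $k$ exchanges between neighbors. A trial is therefore fast, and $O(L\log nW)$ trials give the required failure probability.

It remains to address precision. The spare term $\eta m$ absorbs the rounding error in the test of (6). The Gaussians affect $\mathcal B$ only through the discrete values $b_v$ and $\hat\omega_e$. These are determined by comparing centered Gaussians with $\pm t$ or with half-integers. A centered Gaussian of any positive variance has density below 1 outside $[-\frac14,\frac14]$. Hence $\tilde O(1)$ bits of precision determine all these values correctly, except with probability $(nW)^{-c}$. Procedure $\mathcal B$ itself uses exact rationals of $\tilde O(1)$ bits. ∎

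## 5. THE VERTEX COVER ALGORITHM

We first describe an algorithm $\mathcal A$ for a single cluster. Until Lemma 5.4, the symbols $V$ and $opt$ refer to that cluster. Put $S=w(V)$ and $D=\mathrm{diag}(w)$.

Algorithm $\mathcal A$ runs for $T$ phases, where now
$$K=L^3,\qquad \theta=\frac\eta{4K^2},\qquad T=\frac{4L}{\theta\eta}.$$
It maintains $c\in[0,1]^V$ and a symmetric matrix $A$, both initially zero. Let $X_v$ be row $v$ of
$$\sqrt{S/\mathrm{tr}\,e^A}\;D^{-1/2}e^{A/2}.$$
Neither $A$ nor $X$ is stored explicitly. Each phase has five steps.

1. Compute vectors $\tilde x_v$ of dimension $\tilde O(1)$ such that, for all $u,v$ (including $u=v$) and both signs,
$$\tfrac23\|X_u\pm X_v\|^2\le\|\tilde x_u\pm\tilde x_v\|^2\le\tfrac32\|X_u\pm X_v\|^2. \tag{13}$$

2. Call a node $v$ *short* if $\|\tilde x_v\|^2<\frac12$. Call an edge $uv$ *long* if $\|\tilde x_u+\tilde x_v\|^2>6(c_u+c_v-1)+3\varepsilon$. Compute a maximal packing $z$ of the long edges. Let $V_{\rm bad}$ consist of $\mathrm{Sat}(z)$ and the short nodes.

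3. Split the other nodes into $V_0=\{v:c_v<\frac12-2\varepsilon\}$, $V_1=\{v:c_v>\frac12+\varepsilon\}$, and the remainder $U$.

4. Apply Theorem 4.1 to $G[U]$ with $x_v=\tilde x_v/\|\tilde x_v\|$. In outcome (i) put $y=0$, and in outcome (ii) put $I=\emptyset$. Record $C=V\setminus(V_0\cup I)$.

5. Update $c$ and $A$ using the function $f$ defined below.

The output is the lightest recorded set. The three-way split in Step 3 follows Halperin [2002].

Theorem 4.1 does apply in Step 4. For nonzero vectors $a,b$,
$$\|a\pm b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\,\Big\|\frac a{\|a\|}\pm\frac b{\|b\|}\Big\|^2 .$$
Hence all $u,v\in U$ satisfy
$$\|x_u\pm x_v\|^2\le2\|\tilde x_u\pm\tilde x_v\|^2\le3\|X_u\pm X_v\|^2. \tag{14}$$
No edge inside $U$ is long, so such an edge has $\|\tilde x_u+\tilde x_v\|^2\le15\varepsilon$. This gives (5).

Keep the short nodes, $z$, and $y$ of the phase fixed. For arbitrary numbers $c'_v$ and vectors $X'_v$, define
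$$\begin{aligned}
\Phi_1&=\sum_{v\text{ short}}w_v(1-\|X'_v\|^2),\\
\Phi_2&=\sum_{uv}z_{uv}\big(\|X'_u+X'_v\|^2-4(c'_u+c'_v-1)\big),\\
\Phi_3&=\mathcal E_y(X')-4h\sum_{uv}|y_{uv}|(c'_u+c'_v-1)-2h\,\mathrm{imb}(y),\\
f(c',X')&=\sum_vw_vc'_v+\frac3\eta(\Phi_1+\Phi_2+\Phi_3).
\end{aligned}$$
We can write
$$f(c',X')=\text{constant}+\sum_vw_va_vc'_v+\sum_{u,v}\sqrt{w_uw_v}\,M_{uv}\langle X'_u,X'_v\rangle \tag{15}$$
with $M$ symmetric. By (3) and the load bounds on $z$ and $y$, both $|a_v|$ and the spectral norm of $M$ are $O(h^2/\eta)$. In particular, they are at most $K$.

Step 5 replaces $c_v$ by the point of $[0,1]$ closest to $c_v-\theta a_v$, and replaces $A$ by $A-\theta M$.

**Lemma 5.1.** *In every phase, $C$ is a vertex cover and $w(C)\le(2-2\varepsilon)f(c,X)$.*

*Proof.* An edge $uv$ that avoids $V_{\rm bad}$ is not long, so $c_u+c_v\ge1-\varepsilon/2$. Thus every neighbor of $V_0$ lies in $V_1\cup V_{\rm bad}$. It follows that $V_0\cup I$ is independent, and $C$ is a cover.

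Evaluate the $\Phi_j$ at $(c,X)$. By (13), $\Phi_1$ is at least a quarter of the weight of the short nodes. By (13) and (1),
$$\Phi_2\ge2\varepsilon\|z\|_1\ge\varepsilon\,w(\mathrm{Sat}(z)).$$
In outcome (i), $\Phi_3=0$. In outcome (ii), (14) gives $\mathcal E_y(X)\ge\mathcal E_y(x)/3$. Also $c_u+c_v-1\le2\varepsilon$ inside $U$. Hence (6) gives $\Phi_3\ge\eta\,w(U)/3$.

So $\frac3\eta(\Phi_1+\Phi_2+\Phi_3)$ is at least $w(V_{\rm bad})$ in outcome (i), and at least $w(V_{\rm bad})+w(U)$ in outcome (ii).

Each $v\in V_1$ has $w_v\le(2-2\varepsilon)w_vc_v$. In outcome (i),
$$w(U\setminus I)\le\frac{1-5\varepsilon}{1/2-2\varepsilon}\sum_{v\in U}w_vc_v\le(2-2\varepsilon)\sum_{v\in U}w_vc_v .$$
Add these bounds and use $2-2\varepsilon\ge1$. ∎

**Lemma 5.2.** *Algorithm $\mathcal A$ returns a cover of weight at most $(2-2\varepsilon)opt+2\eta S$.*

*Proof.* Let $c^*$ be the indicator vector of an optimal cover, and put $s_v=2c^*_v-1$. At $(c^*,s)$ we have $\Phi_1=\Phi_2=0$, and Lemma 3.1 gives $\Phi_3\le0$. Thus $f(c^*,s)\le opt$ in every phase.

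The last term of (15) equals $S\,\mathrm{tr}(Me^A)/\mathrm{tr}\,e^A$ at $X$. At $s$ it equals $S\,q^\top Mq$, where $q=D^{1/2}s/\sqrt S$ is a unit vector. By both parts of Fact 2.3, the average of $f(c,X)$ over the phases is at most
$$opt+S\Big(\frac{L+1}{\theta T}+\frac{3\theta K^2}2\Big)\le opt+\eta S .$$
Apply Lemma 5.1 to a phase whose value is at most this average. ∎

**Lemma 5.3.** *Algorithm $\mathcal A$ is fast.*

*Proof.* Only Step 1 needs an argument. We use the sketching method of Arora and Kale [2016].

Each node stores its own data and its incident values of $z$ and $y$ from every earlier phase. By (12), the nodes can multiply a vector by any earlier matrix $M$ in $\tilde O(1)$ exchanges between neighbors. They can therefore multiply by $A$ as well.

Let $\Pi$ be a matrix of independent random signs with $d=O(\log nW)$ columns, where node $v$ draws row $v$. With the required probability, multiplication by $\Pi/\sqrt d$ preserves all the values $\|X_u\pm X_v\|^2$ within a factor $1\pm\frac1{10}$ [Achlioptas 2003].

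Take the rows of $D^{-1/2}e^{A/2}\Pi$ and rescale them by a common factor so that $\sum_vw_v\|\tilde x_v\|^2=S$. This needs one sum over the cluster. Since also $\sum_vw_v\|X_v\|^2=S$, inequality (13) holds with the stronger constants $9/11$ and $11/9$.

We have $\|A\|\le\theta TK=\tilde O(1)$. Every nonzero sum or difference of two rows of $D^{-1/2}e^{A/2}$ has norm at least $e^{-\|A\|/2}/\sqrt W$. So a sufficiently small absolute error of the form $2^{-\tilde O(1)}$ preserves (13). This accuracy is reached with $\tilde O(1)$ terms of the Taylor series and numbers of $\tilde O(1)$ bits. ∎

We return to the whole network. To control the additive error of Lemma 5.2, we reduce to a graph whose total weight is not much larger than $opt$. The following lemma is an approximate form of the reduction of Nemhauser and Trotter [1975].

**Lemma 5.4.** *A fast subroutine finds disjoint sets $C_1,V'\subseteq V$ such that every edge meets $C_1$ or lies inside $V'$, and*
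$$w(V')\le\frac{10}\varepsilon\,opt,\qquad w(C_1)+opt(G[V'])\le\Big(1+\frac\varepsilon4\Big)opt .$$

*Proof.* Let $C_0$ be the saturated set of a maximal packing of $E$. The value of a packing is at most $opt$, so (1) gives $w(C_0)\le2\,opt$.

Put $k=4/\varepsilon$. Compute a maximal packing $z$ of the edges between $C_0$ and its complement, with capacities $kw_v$ on $C_0$ and $w_v$ elsewhere. Let $C_1$ be the saturated nodes in $C_0$. Let $V'$ consist of $C_0\setminus C_1$ and the saturated nodes outside $C_0$.

The claim about edges follows from maximality. Also $w(V')\le(1+k)w(C_0)\le10\,opt/\varepsilon$.

Let $C^*$ be an optimal cover. Every neighbor of $C_1\setminus C^*$ belongs to $C^*$. Therefore
$$k\,w(C_1\setminus C^*)\le\sum_{u\in C^*\setminus C_0}z(u)\le opt .$$
Since $C^*\cap V'$ covers $G[V']$, the second bound follows. ∎

*Proof of Theorem 1.1.* Apply Lemma 5.4 and start with the cover $C=V'$ of $G[V']$. Repeat the following $O(\log n)$ times:

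1. Partition $G[V']$ into clusters by Fact 2.2.
2. Run $\mathcal A$ in each cluster, and add to its output all nodes of the cluster that have a neighbor in another cluster.
3. In each cluster, replace the current part of $C$ by this new set if the new set is lighter.

The set $C$ remains a cover. For an edge between two clusters, either neither cluster changes, or a changed cluster includes its endpoint of the edge.

In each repetition, the nodes with a neighbor in another cluster weigh at most $2\eta\,w(V')$ with probability at least $\frac12$. The optima of the clusters sum to at most $opt(G[V'])$, and the weight of $C$ never increases. By Lemma 5.2, with high probability the final set satisfies
$$w(C)\le(2-2\varepsilon)\,opt(G[V'])+4\eta\,w(V').$$
The output $C\cup C_1$ covers $G$. By Lemma 5.4 and (2), its weight is at most
$$\Big((2-2\varepsilon)\big(1+\tfrac\varepsilon4\big)+\frac{40\eta}\varepsilon\Big)opt\le(2-\varepsilon)\,opt .$$
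The resource bounds follow from Fact 2.2 and Lemmas 5.3 and 5.4. ∎

*Proof of Corollary 1.2.* Only an upper bound on the degree is used, so we may assume that $\Delta$ exceeds any fixed constant. Put $\varepsilon'=1/\lceil32\ln\Delta/\ln\ln\Delta\rceil$. If $\varepsilon'\le\varepsilon$, use Theorem 1.1.

Otherwise, run this section with $\varepsilon'$ in place of $\varepsilon$, and replace Theorem 4.1 by the threshold rounding of Halperin [2002]. The root broadcasts a standard Gaussian vector $g$. Mark $v\in U$ if $\langle g,x_v\rangle>\sqrt{\ln\ln\Delta}$, and let $I$ be the set of marked nodes with no marked neighbor.

By (5), both ends of an edge are marked with probability at most $\exp(-\ln\ln\Delta/(16\varepsilon'))\le\Delta^{-2}$. So each node of $U$ belongs to $I$ with probability at least $(\ln\Delta)^{-2/3}-1/\Delta\ge6\varepsilon'$. Hence $w(I)\ge5\varepsilon'w(U)$ with probability at least $\varepsilon'\ge1/L$.

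Repetition gives a fast subroutine with outcome (i). The rest of the analysis is unchanged and gives ratio $2-\varepsilon'$. ∎
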